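\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=magenta]{hyperref}

\newcommand{\psucc}{P_{succ}}
\newcommand{\pfail}{P_{fail}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Counting Proof of the Committee Bound\\ in Proof of Stake Governance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the governance model of Birmpas, Lazos, Markakis and Penna, in which delegation representatives (DReps) vote independently on a binary question. A DRep with effort $x_i\in[0,1/2]$ is right with probability $1/2+x_i$ and has voting power proportional to $x_i$. Their central theorem says that the weighted majority is right with probability at most $1/2+\sum_i x_i$. We prove this theorem in full by a three-line count: half of the voting patterns lose (a tie counting as half a loss), and no pattern is rarer than the one where everybody errs. The same count yields a known Euclidean form of the bound, from which we deduce that a single DRep remains optimal for the convex effort costs $x^\beta$ with $1<\beta\le 2$.
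\end{abstract}

\section{Introduction}

An old question in social choice is whether a decision is better left to a few well-informed people or to many poorly informed ones. It takes a concrete form in Proof-of-Stake blockchains, where stakeholders hand their votes to delegation representatives (DReps), and a limited budget must pay for the time that the DReps spend studying a proposal.

Birmpas, Lazos, Markakis and Penna \cite{BLMP} model this situation by letting a DRep's effort determine both her accuracy and her voting power. Their main concern is to find the most accurate committee that the budget allows. The key to their answers for concave and concave-convex costs is one inequality \cite[Theorem~5]{BLMP}: no committee beats a single DRep who exerts its total effort. They approach it by an induction of about two pages. Our aim is to show that it can be read directly off the formula for the probability of failure.

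\subsection{Contribution}

We recall the model in Section~\ref{sec:model}, and illustrate the argument on two DReps in Section~\ref{sec:warmup}. That example also shows that the intermediate claim in the induction of \cite{BLMP} is false as stated, although the theorem is true.

Our main contribution is the proof in Section~\ref{sec:general}. It covers any number of DReps, unequal efforts and ties. Its only tools are the pairing of a set with its complement and the union bound.

In Section~\ref{sec:concave} we recover the optimality of one DRep for concave costs. In Section~\ref{sec:convex} we extend it to all costs $c$ for which $c(x)/x^2$ is nonincreasing, and observe that the exponent $2$ cannot be raised. We do not revisit the results of \cite{BLMP} on reward schemes and their equilibria.

\subsection{Related work}

The argument in \cite{BLMP} conditions on whether two DReps agree, and merges them into an artificial voter of weight $x_1+x_2$ or $x_1-x_2$. This voter does not have the accuracy that the model assigns to her weight. Two correction terms of opposite signs therefore arise, and they are compared using the distribution of the remaining votes. Our proof has no merging, conditioning or correction terms.

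The closest other work is on aggregating expert advice. Kontorovich and Avital \cite[Theorem~3]{KA} bound from below the error of the best decision rule for conditionally independent experts. For a uniform prior and accuracies $1/2+x_i<1$, their bound simplifies to $\frac12\prod_i(1-2x_i)$. This is the product in our Theorem~\ref{thm:main}, so that inequality is not new, and it gives a second route to the theorem of \cite{BLMP}. Their derivation finds the best rule by the Neyman--Pearson lemma, writes its error as the overlap of two product measures, passes to total variation distance by Scheff\'e's identity, and quotes a coupling inequality for product measures. The count below replaces all four steps. Behind both arguments lies the folklore idea of comparing coins through the probability mass they share (see Remark~\ref{rem:coins}).

The Euclidean bound of Section~\ref{sec:convex} is the voting form of an inequality of Kontorovich \cite[Theorem~3]{K}. We derive it by the classical Cauchy--Schwarz argument of Le Cam, which Smirnov \cite[Lemma~2.2]{S} also uses for Bernoulli products. It plays no part in the proof of Theorem~\ref{thm:main}.

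Closer to the application, Beccuti and Schneider \cite{BS} add strategic voting to the model of \cite{BLMP}, and bound the accuracy of equilibria with equal efforts and linear costs. Martinelli \cite{M} shows, in a different model, that many barely informed voters can decide well when weak information is cheap enough. The same effect appears in Remark~\ref{rem:exponent}.

\section{The delegation model}\label{sec:model}

There are $n\ge1$ DReps and two outcomes, one of which is correct. Given efforts $\vec{x}=(x_1,\dots,x_n)\in[0,1/2]^n$, DRep $i$ votes correctly with probability $1/2+x_i$, independently of the others. So the set of correct voters equals a given $S\subseteq\{1,\dots,n\}$ with probability
\begin{equation}\label{eq:pattern}
P(S)=\prod_{i\in S}\left(\tfrac12+x_i\right)\prod_{i\in \overline S}\left(\tfrac12-x_i\right),
\end{equation}
where $\overline S$ is the complement of $S$.

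\paragraph{Objective.}
The election is decided by weighted majority, with weights proportional to efforts and a fair coin to break ties. Let $\ell(S)$ be the probability that the correct outcome loses when its supporters are $S$. Thus $\ell(S)$ is $1$, $1/2$ or $0$ according as $\sum_{i\in S}x_i$ is less than, equal to, or greater than $\sum_{i\in\overline S}x_i$. The probabilities of failure and success are\footnote{This is formula (6) of \cite{BLMP}. Their formula (5) agrees with it except at $\vec{x}=\vec{0}$, where it gives success probability $0$ rather than $1/2$. Our upper bounds hold under either convention.}
\begin{equation}\label{eq:fail}
\pfail(\vec{x})=\sum_S \ell(S)P(S),\qquad \psucc(\vec{x})=1-\pfail(\vec{x}).
\end{equation}

\paragraph{Optimization benchmark.}
In Sections~\ref{sec:concave} and~\ref{sec:convex}, effort $x$ costs $c(x)$, where $c$ is continuous and strictly increasing on $[0,1/2]$ with $c(0)=0$. Given a budget $B>0$, a profile is \emph{feasible} if $\sum_i c(x_i)\le B$, and \emph{optimal} if it maximizes $\psucc$ among feasible profiles. We write $x_{\max}$ for the largest $x\le1/2$ with $c(x)\le B$.

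\section{Warmup: Two DReps and the Role of Ties}\label{sec:warmup}

Take $\vec{x}=(0.1,0.1)$. The sets $\emptyset,\{1\},\{2\},\{1,2\}$ have $\ell$-values $1,\frac12,\frac12,0$, which add up to $2$. Each set has probability at least $0.4^2=0.16$. Hence $\pfail(\vec{x})\ge0.32$, whereas one DRep with the combined effort $0.2$ fails with probability only $0.3$.

It matters here that ties are split evenly. The induction in the arXiv version of \cite{BLMP} first awards all ties to the correct outcome, and then claims the bound $1/2+\sum_i x_i$ for the resulting success probability. In our example that probability is $1-0.16=0.84$, which exceeds $0.7$. The trouble is that merging two disagreeing DReps of equal effort creates a voter of weight zero, for whom the base case fails. We keep the fair coin, and ties then need no separate treatment.

\section{Optimal Committees}

\subsection{The General Bound}\label{sec:general}

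The following statement contains Theorem~5 of \cite{BLMP}.

\begin{theorem}\label{thm:main}
For every $n\ge1$ and all efforts $\vec{x}\in[0,1/2]^n$,
\[
\psucc(\vec{x})\ \le\ 1-\frac12\prod_{i=1}^n(1-2x_i)\ \le\ \frac12+y,
\qquad y=x_1+\dots+x_n .
\]
When $y\le1/2$, the right-hand side is the success probability of a single DRep with effort $y$.
\end{theorem}

\begin{proof}
Since $\ell(S)+\ell(\overline S)=1$ for every $S$, we have $\sum_S\ell(S)=2^{n-1}$. By \eqref{eq:pattern}, every $S$ has $P(S)\ge\prod_i(\frac12-x_i)$. Hence \eqref{eq:fail} gives
\[
\pfail(\vec{x})\ \ge\ 2^{n-1}\prod_i\left(\tfrac12-x_i\right)\ =\ \frac12\prod_i(1-2x_i)\ \ge\ \frac12-y .
\]
The last step is the union bound $1-\prod_i(1-a_i)\le\sum_i a_i$ for independent events of probabilities $a_i=2x_i\in[0,1]$.
\end{proof}

\begin{remark}[strictness]\label{rem:strict}
If two of the $a_i$ are positive, then two of the events overlap with positive probability and the union bound is strict. So $\psucc(\vec{x})<1/2+y$ whenever at least two DReps exert positive effort.
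\end{remark}

\begin{remark}[interpretation]\label{rem:coins}
By a standard decomposition of a biased coin, we may think of DRep $i$ as learning the truth with probability $2x_i$ and tossing a fair coin otherwise. Then $\frac12\prod_i(1-2x_i)$ is the probability that nobody learns anything and the coins elect the wrong outcome. The weights enter the proof only through $\ell(S)+\ell(\overline S)=1$, so the bound holds for every voting rule that treats the two outcomes alike.
\end{remark}

\subsection{Concave case: One DRep is best}\label{sec:concave}

Theorem~\ref{thm:main} gives Corollary~2 of \cite{BLMP}. By Remark~\ref{rem:strict}, the strict comparison no longer needs strict concavity. The remaining proofs are in Appendix~\ref{app}.

\begin{corollary}\label{cor:concave}
If $c$ is concave, then a single DRep with effort $x_{\max}$ is optimal. If moreover $B\le c(1/2)$, she is strictly better than every feasible profile with two or more positive efforts.
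\end{corollary}

\subsection{Convex case: One DRep is best up to quadratic costs}\label{sec:convex}

Instead of bounding $P(S)$ from below, one can use the fact that $P(S)P(\overline S)$ does not depend on $S$. The same count then replaces the total effort by the Euclidean length of $\vec{x}$.

\begin{theorem}[cf.\ \cite{K}]\label{thm:euclid}
For every $\vec{x}\in[0,1/2]^n$ we have $\psucc(\vec{x})\le\frac12+\sqrt{x_1^2+\dots+x_n^2}$. The inequality is strict if at least two efforts are positive.
\end{theorem}

\begin{corollary}\label{cor:convex}
Both conclusions of Corollary~\ref{cor:concave} hold whenever $c(x)/x^2$ is nonincreasing on $(0,1/2]$. In particular, they hold for $c(x)=x^\beta$ with $0<\beta\le2$.
\end{corollary}

For the costs $x^\beta$ with $\beta>1$, Theorem~8 of \cite{BLMP} compares one DRep with three DReps of equal effort, and the optimal committee size is left open there. Corollary~\ref{cor:convex} determines it for $\beta\le2$.

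\begin{remark}[the exponent $2$ cannot be raised]\label{rem:exponent}
Let $c(x)=x^\beta$ with $\beta>2$, and let $0<B<2^{-\beta}$. A single DRep within the budget fails with probability at least $1/2-B^{1/\beta}>0$. For $k$ DReps with the feasible common effort $x=(B/k)^{1/\beta}$, the number of correct votes has mean $k/2+kx$ and variance at most $k/4$. By Chebyshev's inequality they fail with probability at most $1/(4kx^2)=\frac14B^{-2/\beta}k^{2/\beta-1}$, which tends to $0$. So, if enough DReps are available, a large committee beats a single DRep.
\end{remark}

\section{Conclusions}

The committee bound of \cite{BLMP} rests on two facts: half of the voting patterns lose, and each pattern is at least as likely as a unanimous mistake. The link between effort and voting power plays no role in it. For the costs $x^\beta$ with $\beta>2$ and a fixed number of available DReps, our arguments do not identify the optimal committee.

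\appendix
\section{Appendix with the Remaining Proofs}\label{app}

\subsection{Proof of Corollary~\ref{cor:concave}}
\begin{proof}
If $B>c(1/2)$, then $x_{\max}=1/2$ and the single DRep is always right. Otherwise $x_{\max}>0$ and $c(x_{\max})=B$. In a feasible profile every $x_i$ is at most $x_{\max}$, so concavity and $c(0)=0$ give $c(x_i)\ge Bx_i/x_{\max}$. Summing over $i$ shows that $\sum_i x_i\le x_{\max}$. Both claims now follow from Theorem~\ref{thm:main} and Remark~\ref{rem:strict}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:euclid}}
\begin{proof}
We have $\psucc(\vec{x})=\sum_S\ell(\overline S)P(S)=\sum_S\ell(S)P(\overline S)$. Also $P(S)P(\overline S)=\prod_i(\frac14-x_i^2)$ for every $S$. The Cauchy--Schwarz inequality, the identity $\sum_S\ell(S)=2^{n-1}$, and the union bound with $a_i=4x_i^2$ give, in turn,
\[
\pfail(\vec{x})\,\psucc(\vec{x})
\ \ge\ \Bigl(\sum_S\ell(S)\sqrt{P(S)P(\overline S)}\Bigr)^2
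\ =\ \frac14\prod_i(1-4x_i^2)
\ \ge\ \frac14-\sum_i x_i^2 .
\]
The left-hand side equals $\frac14-(\psucc(\vec{x})-\frac12)^2$, which proves the bound. If two efforts are positive, the last inequality is strict, as in Remark~\ref{rem:strict}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}
\begin{proof}
As in the proof of Corollary~\ref{cor:concave}, we may assume that $c(x_{\max})=B$. In a feasible profile every $x_i$ is at most $x_{\max}$, so the hypothesis gives $c(x_i)\ge Bx_i^2/x_{\max}^2$. Summing over $i$ shows that $\sum_i x_i^2\le x_{\max}^2$, and both claims follow from Theorem~\ref{thm:euclid}.
\end{proof}

\end{document}
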